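# Krylov Subspace-Preserving Coarsening of Bounded-Degree Graphs Can Need Directed Edges to Stay Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Krylov subspace-preserving coarsening merges nodes so that $d$ features and their first $K$ propagations are nearly constant on $k$ supernodes. Its objective $\mathcal E$ controls the error of polynomial filters on the full quotient graph, which can be much denser than the input. Whether this guarantee survives edge pruning was left open. For the GCN operator and nonnegative edge weights, we show that the answer depends on whether the coarse graph may be directed. We construct $n$-node graphs of maximum degree 6, with $d=\Theta(\sqrt n)$, on which $k=\Theta(\sqrt n)$ supernodes attain $\mathcal E=0$. Nevertheless, every exact undirected coarse graph has $\Omega(n)$ edges, whatever its partition and weights. If its normalization matches the supernode sizes up to a constant, a small error $\varepsilon$ still requires $\Omega(\min\{n,k/\varepsilon^2\})$ edges. For every $K\ge1$ and $d\ge20$, a variant requires $\Omega(kKd)$ edges for exactness. The exact bounds are optimal up to constants, and so is the approximate bound for fixed $K$. In contrast, every partition of a graph of maximum degree $\Delta$ has a directed coarse graph with $O(\Delta k)$ edges and error $O(\sqrt{K\mathcal E})$, and one with $O(K\Delta k)$ edges and error at most $2\sqrt{\mathcal E}$.

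## 1 Introduction

Graph coarsening reduces the cost of training a graph neural network by replacing groups of nodes with supernodes (Loukas, 2019; Huang et al., 2021). Each propagation step visits every coarse edge, so the saving depends on how many edges remain. Merging nodes need not remove many of them.

Anonymous (2026) choose the supernodes by a $k$-means objective $\mathcal E$ on the propagated features. They prove that polynomial filters transfer with error at most $\sqrt{\mathcal E}$ under the coarse operator of Joly & Keriven (2024), which uses every edge of the quotient. Their method then prunes the quotient to an undirected graph of bounded average degree. The theorem does not cover this step, and they ask for a joint analysis of merging and pruning.

Existing sparsification results do not settle the question. Spectral sparsifiers of a $k$-node graph have $O(k/\varepsilon^2)$ edges (Batson et al., 2012). The same size is attainable when all powers of the random walk must be preserved (Lau et al., 2024), and for Eulerian digraphs (Peng et al., 2026). Applied to the quotient, sparsification adds an error that does not vanish with $\mathcal E$. The same holds for the feature-aware sampler of Sun et al. (2026), who analyze one propagation step and ask how many edges a Krylov subspace requires. On the negative side, lower bounds for spectral sparsifiers use dense inputs and test all signals (Batson et al., 2012; Srivastava & Trevisan, 2018). Closest to our exact bounds, Babecki et al. (2023) exhibit graphs that cannot lose an edge when their first eigenpairs are fixed. Their model keeps the node set and allows only subgraphs. These results leave open the possibility that a sparse graph with a perfect partition always has a sparse, perfect, undirected coarse graph.

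In this paper, we rule out that possibility and identify symmetry as the obstruction. In a directed graph, each supernode can copy the neighborhoods of a few of its members. In an undirected graph, the two ends of an edge must agree on its weight, and these agreements can force a constant fraction of the original edges to be kept. Our contributions, for the GCN operator and nonnegative weights, are as follows:

- We construct graphs of maximum degree 6 with $\Theta(\sqrt n)$ features on which an exact directed coarse graph has $O(\sqrt n)$ edges, while every exact undirected one has $\Omega(n)$. The bound allows any partition, any reweighting and new edges (Sections 3.1 and 3.2).
- On bounded-degree graphs with $\mathcal E=0$ and $d\ge20$, we determine the worst-case average degree of undirected coarse graphs. It is $\Theta(Kd)$ for zero error. For small error $\varepsilon$, fixed $K$ and normalization by supernode size, it is $\Theta(\min\{d,\varepsilon^{-2}\})$ (Sections 3.2 and 4.1).
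- We prove a joint bound for merging and directed pruning. It holds for every graph and partition, its error vanishes with $\mathcal E$, and its edge count does not depend on $d$ (Section 3.3).

## 2 Technical Background

### 2.1 Graph notation

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ nodes, adjacency matrix $A$ and maximum degree $\Delta\ge1$. Propagation uses the GCN operator $S=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ holds the row sums of $A+I$ (Kipf & Welling, 2017). This matrix is symmetric and nonnegative, has $\|S\|_2=1$, and fixes the positive vector $\phi=\tilde D^{1/2}\mathbf 1$. The features $X\in\mathbb R^{n\times d}$ satisfy $\|X\|_F=1$, and $K\ge1$. We write $\operatorname{nnz}$ for the number of nonzero entries.

### 2.2 Graph coarsening

A coarsening is a surjection $\pi:V\to[k]$, with supernodes $V_a=\pi^{-1}(a)$ and membership matrix $P\in\{0,1\}^{n\times k}$. We set
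$$H=P^\top P,\qquad R=H^{-1}P^\top,\qquad \Pi=PR,\qquad \Pi^\perp=I-\Pi,\qquad S_c=RSP.$$
Thus $R$ averages over supernodes, $P$ lifts to $V$, and $\Pi$ is an orthogonal projector.

**Definition 1** (Coarse operator). A *coarse operator* for $\pi$ is an entrywise nonnegative matrix $T\in\mathbb R^{k\times k}$, with edge count $\operatorname{nnz}(T)$. It is *undirected* if $\Theta HT$ is symmetric for some positive diagonal matrix $\Theta$. It has *skew at most* $\chi$ if the diagonal of $\Theta$ can be chosen in $[1,\chi]$.

Every matrix $D_1A'D_2$, with $A'$ symmetric and nonnegative and $D_1,D_2$ positive diagonal, is undirected. This covers both GCN normalization and mean aggregation on a weighted undirected graph. The operator $S_c$ need not be symmetric, but it is undirected with skew 1. A symmetric $T$ has skew at most the ratio of the largest supernode size to the smallest.

### 2.3 Polynomial filters and the Krylov subspace

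The *transfer error* of $T$ and the *objective* of $\pi$ are
$$\operatorname{err}_K(\pi,T)=\max_{0\le\ell\le K}\|S^\ell X-PT^\ell RX\|_F,\qquad \mathcal E(\pi)=\sum_{\ell=0}^K\|\Pi^\perp S^\ell X\|_F^2.$$
By the triangle inequality, $\operatorname{err}_K$ is also the largest error of a filter $\sum_{\ell\le K}S^\ell XW_\ell$ with $\sum_\ell\|W_\ell\|_2\le1$. Theorem 1 of Anonymous (2026) gives, for every $T$,
$$\operatorname{err}_K(\pi,S_c)\le\sqrt{\mathcal E(\pi)},\qquad \operatorname{err}_K(\pi,T)\ge\sqrt{\mathcal E(\pi)/(K+1)}. \tag{1}$$

## 3 Methodology

We ask how sparse $T$ can be while satisfying a bound like the first one in Equation (1). Section 3.1 builds the hard instances, Section 3.2 states the lower bounds, and Section 3.3 treats directed operators. Appendix A contains the proofs.

### 3.1 Hard instances

**Graph.** Let $m\ge3$ and $r\in\{2,3\}$. Let $\Lambda$ be a connected $r$-regular bipartite multigraph whose sides $U_0,U_1$ have $m$ vertices each. Write $s(u)\in\{0,1\}$ for the side of $u$, and $\lambda>0$ for the second smallest eigenvalue of the combinatorial Laplacian of $\Lambda$.

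For $i\in\mathbb Z_m$, $t\in\{0,1\}$, vertices $u$ of $\Lambda$ and edges $e$ of $\Lambda$, the graph $G(\Lambda)$ has the following nodes and edges:

- a *corner* $(i,u,t)$, joined to the corners $(i\pm1,u,t)$;
- a *link* $(i,e,t)$, joined to the two corners $(i,u,t)$ with $u\in e$;
- a *bar* $(i,u)$, joined to the corners $(i,u,0)$ and $(i,u,1)$.

It is connected and has $(6+2r)m^2$ nodes. Corners have degree $r+3$, and the other nodes have degree 2.

We also use a variant $G'_m$. Take $\Lambda$ to be the cycle of length $2m$, and let $\rho$ rotate it by two steps. Add to $G(\Lambda)$ the edges $(i,e,t)\sim(i,\rho e,t)$ and $(i,u)\sim(i,\rho u)$ for all links and bars. In $G'_m$, corners have degree 5 and the other nodes have degree 4. In either graph, $S$ takes a single value $\kappa>0$ on the edges between corners and other nodes.

**Partition.** The supernodes of $\pi_0$, which we call *cells*, are
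$$\mathsf C_{i,s,t}=\{(i,u,t):u\in U_s\},\qquad \mathsf L_{e,t}=\{(i,e,t):i\in\mathbb Z_m\},\qquad \mathsf B_u=\{(i,u):i\in\mathbb Z_m\}.$$
There are $k_0=(6+2r)m$ cells, each of size $m$. Corners are merged within one index $i$, whereas links and bars are merged across all $i$. Each cell lies in one of eight *types*: the corners with given $(s,t)$, the links with given $t$, and the bars with given $s(u)$.

**Signals.** Let $Z$ have as columns the eight type indicators and the vectors
$$x_e=\mathbf 1_{\mathsf L_{e,0}}+\mathbf 1_{\mathsf L_{e,1}}-\mathbf 1_{\mathsf B_u}-\mathbf 1_{\mathsf B_v},\qquad y_i=\sum_{s,t}(-1)^{s+t}\mathbf 1_{\mathsf C_{i,s,t}},$$
for every edge $e=uv$ of $\Lambda$ and every $i\in\mathbb Z_m$.

**Lemma 1.** *On $G(\Lambda)$ and on $G'_m$, the range of $Z$ is invariant under $S$. Hence $\mathcal E(\pi_0)=0$ for every $K$ whenever the columns of $X$ lie in this range. The vector $Sx_e$ vanishes on the corners, and $Sy_i$ vanishes off the corners. Rows of $Z$ in different cells are at distance at least 1.*

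Although the merge is exact, these signals determine many weights of an undirected operator. The type indicators exclude weight between types that are not adjacent in $G$. The signal $x_e$ makes a corner cell give equal weight to a link and to the bar at its end. The signal $y_i$ makes a link cell give equal weight to the corner cells at its two ends. Symmetry joins these equalities into a chain along every path of $\Lambda$.

**Lemma 2** (Rigidity). *On $G(\Lambda)$ or $G'_m$, let $M\in\mathbb R^{n\times n}$ be nonnegative, and suppose that $J=\operatorname{diag}(w)M$ is symmetric for some $w\in[1,\chi]^n$. For cells $Q,Q'$, define*
$$F(Q,Q')=\frac1m\sum_{z\in Q,\,z'\in Q'}J_{zz'},\qquad \beta_i(u)=F(\mathsf C_{i,s(u),0},\mathsf B_u),\qquad \theta=\frac{\chi}{\sqrt m}\|(M-S)Z\|_F.$$
*Then there are numbers $\beta_i^*\in[\kappa/m,\chi\kappa/m]$ such that*
$$\sum_{i,u}(\beta_i(u)-\beta_i^*)^2\le\Big(\frac{27}\lambda+1\Big)\theta^2,\qquad \sum_{i,u}\beta_i(u)\ge2\kappa m-\sqrt{2m}\,\theta. \tag{2}$$

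### 3.2 Lower bounds for undirected operators

Taking $\Lambda$ to be an expander makes Equation (2) uniform in $m$.

**Theorem 1.** *For every $m\ge3$, there is a connected graph with $n=12m^2$ nodes, maximum degree 6 and $d=4m+8$ features that has the following properties. A coarsening $\pi_0$ into $k_0=12m$ supernodes of equal size satisfies $\mathcal E(\pi_0)=0$ for every $K$. Moreover, let $K\ge1$, let $\pi$ be any coarsening into any number of supernodes, and let $T$ be an undirected coarse operator for $\pi$.*

(i) *If $\operatorname{err}_K(\pi,T)=0$, then $\operatorname{nnz}(T)\ge n/6$.*

(ii) *If $T$ has skew at most $\chi$, and $\operatorname{err}_K(\pi,T)\le\varepsilon$ with $0<\varepsilon\le1/(100\chi)$, then*
$$\operatorname{nnz}(T)\ge\min\Big\{\frac{m^2}{2\chi},\ \frac{m}{4\cdot10^5\,\chi^2\varepsilon^2}\Big\}.$$

Part (i) shows that reducing the node count to $O(\sqrt n)$ can leave the edge count at its original order. For bounded skew, part (ii) gives $\Omega(\min\{n,k_0/\varepsilon^2\})$ edges. In neither part must $T$ be supported on the quotient graph.

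The additional edges of $G'_m$ let propagation generate the columns of $Z$ from a few of them. A larger $K$ can therefore replace most of the features.

**Theorem 2.** *For every $K\ge1$ and $d\ge20$, there are a connected graph of maximum degree 5, a matrix of $d$ features, and a coarsening $\pi_0$ into $k_0=\Theta(Kd)$ supernodes with $\mathcal E(\pi_0)=0$, such that the following holds. For every coarsening $\pi$, every undirected coarse operator $T$ with $\operatorname{err}_K(\pi,T)=0$ satisfies*
$$\operatorname{nnz}(T)\ge k_0Kd/50.$$

### 3.3 Directed edge selection

If $\mathcal E(\pi)=0$, an exact directed operator is easy to find. Choose one node $z_a\in V_a$, and let row $a$ of $T$ be row $z_a$ of $SP$. Then $TRS^\ell X=RS^{\ell+1}X$ for $\ell<K$, and $\operatorname{nnz}(T)\le(\Delta+1)k$. On the graphs of Theorem 1, this operator has $O(\sqrt n)$ edges.

If $\mathcal E(\pi)>0$, such a choice may amplify errors from one step to the next. We therefore use several weighted representatives,
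$$T_\alpha=R\operatorname{diag}(\alpha)SP,\qquad \alpha\in\mathbb R^n_{\ge0},$$
in the spirit of cubature methods for model reduction (An et al., 2008). We choose $\alpha$ to be sparse, subject to $2k$ linear equations that make the lifted operator a contraction.

**Theorem 3.** *For every graph $G$, features $X$, degree $K\ge1$, coarsening $\pi$ into $k$ supernodes and budget $b>0$, there is a coarse operator $T$, in general not undirected, such that*
$$\operatorname{nnz}(T)\le(b+7)(\Delta+1)k,\qquad \operatorname{err}_K(\pi,T)\le\Big(1+\sqrt{8K/b}\Big)\sqrt{\mathcal E(\pi)}.$$
*Its support is contained in that of $S_c$, and $\|PTR\|_2\le1$.*

The choice $b=1$ keeps the average degree within a constant factor of $\Delta$. The choice $b=8K$ recovers the guarantee for the unpruned operator within a factor of 2. In both cases the pruning error is controlled by $\mathcal E$, because the representatives only have to approximate the variation of the messages within each supernode.

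## 4 Analysis

### 4.1 Tightness

Standard reweighting arguments give matching upper bounds for undirected operators.

**Proposition 1.** *For every $G$, $X$, $K\ge1$, coarsening $\pi$ into $k$ supernodes and $\varepsilon>0$, there are undirected coarse operators $T_1,T_2$ of skew 1 such that*

(i) $\operatorname{nnz}(T_1)\le2kKd$ *and* $\operatorname{err}_K(\pi,T_1)\le\sqrt{\mathcal E(\pi)}$;

(ii) $\operatorname{nnz}(T_2)\le(4K^2/\varepsilon^2+9)k$ *and* $\operatorname{err}_K(\pi,T_2)\le\sqrt{\mathcal E(\pi)}+\varepsilon$.

Table 1 combines the bounds. Its second row applies Theorem 1 with $m=\lfloor(d-8)/4\rfloor$, padding $X$ with zero columns. Proposition 1 makes no assumption on $\Delta$, so in these two regimes a bounded-degree input is asymptotically as hard for undirected operators as an arbitrary one.

Table 1: Worst-case value of the smallest attainable $\operatorname{nnz}(T)/k$, over graphs with $\Delta\le6$ and coarsenings with $\mathcal E(\pi)=0$, for $d\ge20$.

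| Coarse operator | Transfer error | Edges per supernode |
|---|---|---|
| Undirected | $0$ | $\Theta(Kd)$ |
| Undirected, skew 1 | at most $\varepsilon\le1/100$, with $K$ fixed | $\Theta(\min\{d,\varepsilon^{-2}\})$ |
| Directed | $0$ | at most $7$ |

### 4.2 Consequences for edge budgets

For a nonnegative budget parameter, the pruning rule of Anonymous (2026) retains at most $k+|E|k/n$ undirected edges. This is $O(k)$ on a bounded-degree graph. On the instances of Theorem 1, $\pi_0$ is the only minimizer of $\mathcal E$ with $k_0$ supernodes, since different cells have different features. Its supernodes have equal sizes, so every symmetric operator for $\pi_0$ has skew 1.

**Corollary 1.**

(i) *Let $b\ge1$ and $m>24b$. On the instance of Theorem 1, every symmetric coarse operator $T$ for $\pi_0$ with $\operatorname{nnz}(T)\le bk_0$ has $\operatorname{err}_1(\pi_0,T)\ge1/(2200\sqrt b)$, although $\mathcal E(\pi_0)=0$.*

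(ii) *On any graph, let $\pi^\sharp$ minimize $\mathcal E$ over coarsenings into $k$ supernodes. Some coarse operator $T^\sharp$ with at most $(8K+7)(\Delta+1)k$ edges satisfies*
$$\operatorname{err}_K(\pi^\sharp,T^\sharp)\le2\sqrt{K+1}\,\operatorname{err}_K(\pi,T)$$
*for every coarsening $\pi$ into $k$ supernodes and every coarse operator $T$, however dense.*

By part (i), no rule that keeps a constant average degree and normalizes symmetrically can have an error bound that vanishes with $\mathcal E$. Part (ii) shows that, with directed edges, minimizing $\mathcal E$ remains a valid way to choose the partition.

## 5 Conclusion

A joint guarantee for merging and pruning holds for directed coarse graphs, with an edge count independent of the number of features. For undirected coarse graphs with nonnegative weights, no such guarantee can vanish with $\mathcal E$, even on inputs of bounded degree. These are worst-case results for linear filters, with unoptimized constants, and they make no claim about accuracy on benchmarks. We leave two questions open. One is whether directed operators can reach error $O(\sqrt{\mathcal E})$ with an edge count independent of $K$ as well as $d$. The other is the correct dependence on the skew in Theorem 1(ii).

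## Appendix A: Proofs

### A.1 Lower bounds

**Proof of Lemma 1.** The number of neighbors that a node has in each type depends only on its own type. The span of the type indicators is therefore invariant under $S$.

A corner $(j,u,t)$ has a neighbor in the support of $x_e$ only if $u\in e$. In that case it has exactly two: a link with value $1$ and a bar with value $-1$. Both edges have weight $\kappa$, so $Sx_e$ vanishes on the corners. Likewise, $y_i$ sums to zero over the two corner neighbors of any link or bar, so $Sy_i$ vanishes off the corners. Evaluating on the remaining nodes gives
$$Sy_i=\frac{y_{i-1}+y_i+y_{i+1}}{r+4},\qquad Sx_e=\begin{cases}x_e/3&\text{on }G(\Lambda),\\ (x_{\rho^{-1}e}+x_e+x_{\rho e})/5&\text{on }G'_m.\end{cases} \tag{3}$$
This proves invariance. Every column of $Z$ is constant on cells, which gives $\mathcal E(\pi_0)=0$.

Finally, $Z$ has integer entries. Cells of different types are separated by a type indicator, and corner cells of one type are separated by some $y_i$. Link cells of one type are separated by some $x_e$. So are bar cells of one type, because no edge of $\Lambda$ has both ends on one side. ∎

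**Proof of Lemma 2.** For a cell $Q$ and a column $f$ of $Z$, define the residual
$$\varrho(Q,f)=\frac1m\sum_{z\in Q}w_z\big((M-S)f\big)_z=\sum_{Q'}F(Q,Q')f(Q')-\bar w_Q\,(Sf)(Q).$$
Here $\bar w_Q\in[1,\chi]$ is the mean of $w$ on $Q$, and the second equality holds because $f$ and $Sf$ are constant on cells. By Cauchy–Schwarz,
$$\sum_{Q,f}\varrho(Q,f)^2\le\theta^2.$$
Let $\theta_1^2$ be the part of this sum that comes from the columns $x_e,y_i$, and $\theta_2^2$ the part that comes from the type indicators.

Call $F(\mathsf C_{i,s,t},Q)$ *stray* if $Q=\mathsf L_{e,1-t}$ for some $e$, or $Q=\mathsf B_u$ with $s(u)\ne s$. No edge joins $\mathsf C_{i,s,t}$ to the type $\tau$ of such a cell $Q$, so
$$\varrho(\mathsf C_{i,s,t},\mathbf 1_\tau)=\sum_{Q\subseteq\tau}F(\mathsf C_{i,s,t},Q).$$
The summands are nonnegative. Hence the squares of all stray entries sum to at most $\theta_2^2$.

Fix $i$ and an edge $e=uv$ with $u\in U_0$ and $v\in U_1$. Abbreviate $\mathsf C_{st}=\mathsf C_{i,s,t}$ and $\mathsf L_t=\mathsf L_{e,t}$. The vanishing statements of Lemma 1 give
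$$\begin{aligned}
\varrho(\mathsf C_{00},x_e)&=F(\mathsf C_{00},\mathsf L_0)-\beta_i(u)+\big[F(\mathsf C_{00},\mathsf L_1)-F(\mathsf C_{00},\mathsf B_v)\big],\\
\varrho(\mathsf C_{10},x_e)&=F(\mathsf C_{10},\mathsf L_0)-\beta_i(v)+\big[F(\mathsf C_{10},\mathsf L_1)-F(\mathsf C_{10},\mathsf B_u)\big],\\
\varrho(\mathsf L_0,y_i)&=F(\mathsf C_{00},\mathsf L_0)-F(\mathsf C_{10},\mathsf L_0)+\big[F(\mathsf C_{11},\mathsf L_0)-F(\mathsf C_{01},\mathsf L_0)\big].
\end{aligned}$$
The third line uses the symmetry of $F$. All six bracketed entries are stray.

Subtracting the last two lines from the first expresses $\beta_i(u)-\beta_i(v)$ as a signed sum of three residuals and six stray entries. As $(i,e)$ varies, each residual occurs at most once, and each stray entry occurs at most $r\le3$ times. Therefore
$$\sum_i\sum_{e=uv}(\beta_i(u)-\beta_i(v))^2\le9(\theta_1^2+3\theta_2^2)\le27\theta^2.$$
Let $\bar\beta_i$ be the mean of $\beta_i$ over the $2m$ vertices of $\Lambda$. The definition of $\lambda$ yields
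$$\sum_{i,u}(\beta_i(u)-\bar\beta_i)^2\le27\theta^2/\lambda. \tag{4}$$

It remains to locate the means. Every corner has exactly one bar as a neighbor. The residual of $\mathsf C_{i,s,0}$ on the indicator of the bars of side $s$ is thus
$$o_{i,s}=\sum_{u\in U_s}\beta_i(u)-\kappa\,\bar w_{\mathsf C_{i,s,0}},\qquad\text{and}\qquad \sum_{i,s}o_{i,s}^2\le\theta^2.$$
Summing these $2m$ identities and applying Cauchy–Schwarz gives the second inequality of Equation (2). For the first, put $\beta_i^*=\kappa(\bar w_{\mathsf C_{i,0,0}}+\bar w_{\mathsf C_{i,1,0}})/(2m)$. Then
$$\sum_i2m(\bar\beta_i-\beta_i^*)^2=\sum_i\frac{(o_{i,0}+o_{i,1})^2}{2m}\le\theta^2.$$
Adding this to Equation (4) completes the proof. ∎

Lemma 2 applies to every undirected coarse operator $T$. Scale $\Theta$ so that its diagonal lies in $[1,\chi]$ for some finite $\chi$, and set $M=PTR$ and $w_z=\Theta_{\pi(z)\pi(z)}$. For $z\in V_a$ and $z'\in V_{a'}$,
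$$J_{zz'}=\frac{(\Theta HT)_{aa'}}{|V_a|\,|V_{a'}|}.$$
So $J$ is symmetric, and $J_{zz'}>0$ exactly when $T_{aa'}>0$. We use this choice of $M$ and $w$ in the next three proofs.

**Lemma 3.** *On $G(\Lambda)$ or $G'_m$, let $T$ be an undirected coarse operator with $\Pi Z=Z$ and $PTRZ=SZ$. Then $\operatorname{nnz}(T)\ge2m^2$.*

*Proof.* Since $\Pi Z=Z$, Lemma 1 places every supernode inside a cell. Lemma 2 with $\theta=0$ gives $\beta_i(u)=\beta_i^*>0$ for all $2m^2$ pairs $(i,u)$. Each pair requires a nonzero entry of $T$ from a supernode in $\mathsf C_{i,s(u),0}$ to a supernode in $\mathsf B_u$. These entries are distinct. ∎

**Proof of Theorem 1.** For every $m$, there is a 3-regular bipartite multigraph with sides of size $m$ whose second largest adjacency eigenvalue is at most $2\sqrt2$ (Marcus et al., 2018). Take it as $\Lambda$. Then $\lambda\ge3-2\sqrt2>1/6$, so $\Lambda$ is connected and $27/\lambda+1\le163$.

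On $G(\Lambda)$ we have $\kappa=1/\sqrt{21}$, and every row sum of $S$ is less than 2. The matrix $Z$ has $8+3m+m$ columns, and $\|Z\|_F^2=12m^2+12m^2+4m^2=28m^2$. Set $X=Z/\|Z\|_F$. Lemma 1 gives $\mathcal E(\pi_0)=0$.

*Part (i).* Zero error at $\ell=0$ and $\ell=1$ is the hypothesis of Lemma 3, and $2m^2=n/6$.

*Part (ii).* Put $N=\operatorname{nnz}(T)$ and $\xi=\sqrt{28}\,m\varepsilon$. The errors at $\ell=0$ and $\ell=1$ give
$$\|\Pi^\perp Z\|_F\le\xi,\qquad \|(M-S)Z\|_F\le\xi,\qquad \theta\le\chi\varepsilon\sqrt{28m}.$$
Call a node *good* if its row of $\Pi^\perp Z$ has norm less than $1/2$, and *bad* otherwise. There are at most $4\xi^2$ bad nodes. Two good nodes of one supernode have rows of $Z$ at distance less than 1, so they lie in the same cell.

The eight type indicators sum to $\mathbf 1$, so $\|(M-S)\mathbf 1\|_2\le\sqrt8\,\xi$. Since $J$ is symmetric and nonnegative, its entries with a bad row or a bad column have total at most
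$$2\chi\sum_{z\text{ bad}}(M\mathbf 1)_z\le2\chi\big(2\cdot4\xi^2+2\xi\cdot\sqrt8\,\xi\big)\le28\chi\xi^2. \tag{5}$$

Let $\mathcal I$ be the set of pairs $(i,u)$ for which $J_{zz'}>0$ for some good $z\in\mathsf C_{i,s(u),0}$ and some good $z'\in\mathsf B_u$. The position $(\pi(z),\pi(z'))$ is then a nonzero entry of $T$. It determines both cells, and hence $(i,u)$. Thus $|\mathcal I|\le N$.

By Equation (5), the values $\beta_i(u)$ outside $\mathcal I$ sum to at most $28\chi\xi^2/m=784\chi m\varepsilon^2$. By the first inequality of Equation (2) and Cauchy–Schwarz, those in $\mathcal I$ sum to at most $N\chi\kappa/m+\sqrt{163N}\,\theta$. The second inequality of Equation (2) now gives
$$2\kappa m\le\sqrt{56}\,\chi m\varepsilon+784\chi m\varepsilon^2+\frac{N\chi\kappa}m+\chi\varepsilon\sqrt{4564\,Nm}.$$
For $\varepsilon\le1/(100\chi)$, the first two terms total at most $0.16m<\kappa m$. One of the last two terms is therefore at least $\kappa m/2$. Hence $N\ge m^2/(2\chi)$ or $N\ge m/(383376\,\chi^2\varepsilon^2)$. ∎

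**Proof of Theorem 2.** Let $g=\lfloor(d-8)/6\rfloor$ and $m=2Kg$. For $d\ge20$ we have $g\ge2$ and $g\ge(d-13)/6\ge d/20$. Use the graph $G'_m$, for which $k_0=10m$.

The edges of the cycle $\Lambda$ form two orbits under $\rho$. Together with the $y_i$, the corresponding $x_e$ give three cyclic sequences $(f_j)_{j\in\mathbb Z_m}$. By Equation (3), each sequence satisfies
$$f_{j-1}+f_j+f_{j+1}=\mu Sf_j\qquad\text{with }\mu\in\{5,6\}. \tag{6}$$
As columns of $X$, take the eight type indicators and, from each sequence, the vectors $f_{2Kj}$ and $f_{2Kj+1}$ for $0\le j<g$. This uses $8+6g\le d$ columns. Pad with zeros and normalize. Lemma 1 gives $\mathcal E(\pi_0)=0$.

By Equation (6) and induction on $\ell$, the range of $[X,\dots,S^\ell X]$ contains $f_{2Kj-\ell},\dots,f_{2Kj+1+\ell}$. At $\ell=K-1$, these windows have length $2K$ and cover $\mathbb Z_m$. Every column of $Z$ therefore lies in the range of $[X,\dots,S^{K-1}X]$.

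Suppose that $\operatorname{err}_K(\pi,T)=0$. For $\ell<K$, the identities $S^\ell X=PT^\ell RX$ and $RP=I$ give
$$\Pi S^\ell X=S^\ell X,\qquad PTR\,S^\ell X=PT^{\ell+1}RX=S\,S^\ell X.$$
By linearity, $\Pi Z=Z$ and $PTRZ=SZ$. Lemma 3 yields $\operatorname{nnz}(T)\ge2m^2=k_0m/5\ge k_0Kd/50$. ∎

### A.2 Upper bounds

We use a rounding lemma of a known kind. It combines the iterated rounding of Beck & Fiala (1981) with a variance bound, as in Bansal (2019). The direction of each step is chosen by a trace argument, as in Lau et al. (2024).

**Lemma 4.** *Let $g_1,\dots,g_N$ be vectors in a Euclidean space, and put $B=\sum_j\|g_j\|$. Let $L:\mathbb R^N\to\mathbb R^h$ be linear, and let $\sigma>0$. There is $\alpha\in\mathbb R^N_{\ge0}$ with*
$$L\alpha=L\mathbf 1,\qquad \operatorname{nnz}(\alpha)\le\sigma+3h+1,\qquad \Big\|\sum_j(\alpha_j-1)g_j\Big\|^2\le\frac{2B^2}\sigma.$$

*Proof.* By Carathéodory's theorem for cones, the indices with $g_j=0$ can be given nonnegative weights, at most $h$ of them nonzero, without changing their contribution to $L\mathbf 1$. It therefore suffices to achieve $\sigma+2h+1$ nonzero weights when every $g_j$ is nonzero.

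Put $p_j=\min\{1,\sigma\|g_j\|/B\}$, so that $\sum_jp_j\le\sigma$. We move a point $q\in[0,1]^N$, starting from $q=p$, while maintaining the $h+1$ equations
$$\sum_jq_j=\sum_jp_j,\qquad L\big((q_j/p_j)_j\big)=L\mathbf 1.$$
Coordinates equal to 0 or 1 are never changed. Define
$$\Psi(q)=\Big\|\sum_j\Big(\frac{q_j}{p_j}-1\Big)g_j\Big\|^2+\frac{2B^2}{\sigma^2}\sum_jq_j(1-q_j),$$
and note that $\Psi(p)\le2B^2/\sigma$.

Suppose that the set $\mathcal A$ of fractional coordinates has at least $2(h+1)$ elements. The directions supported on $\mathcal A$ that preserve the equations form a space of dimension at least $|\mathcal A|/2$. For $j\in\mathcal A$ we have $p_j<1$, so $\|g_j/p_j\|=B/\sigma$. The positive semidefinite form $v\mapsto\|\sum_jv_jg_j/p_j\|^2$ on $\mathbb R^{\mathcal A}$ thus has trace $|\mathcal A|B^2/\sigma^2$. Its value is at most $2B^2/\sigma^2$ on some admissible unit direction $v$.

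Along this direction, $\Psi$ is concave. Hence one of the two endpoints of the feasible segment has no larger value of $\Psi$, and it has fewer fractional coordinates. Move there and repeat. At termination, at most $2h+1$ coordinates are fractional and at most $\sigma$ equal 1. Take $\alpha_j=q_j/p_j$. ∎

**Proof of Theorem 3.** Let $M_\alpha=PT_\alpha R=\Pi\operatorname{diag}(\alpha)S\Pi$. For each supernode $a$, impose
$$\sum_{z\in V_a}\alpha_z=|V_a|,\qquad \sum_{z\in V}\sum_{z'\in V_a}\alpha_zS_{zz'}\frac{\phi_z}{\phi_{z'}}=|V_a|. \tag{7}$$
These $2k$ equations hold at $\alpha=\mathbf 1$, because $S=S^\top$ and $S\phi=\phi$.

*Stability.* Let $\alpha\ge0$ satisfy Equation (7), and let $f,f'$ be constant on supernodes. By Cauchy–Schwarz,
$$\Big(\sum_{z,z'}\alpha_zS_{zz'}f_zf'_{z'}\Big)^2\le\Big(\sum_{z,z'}\alpha_zS_{zz'}\frac{\phi_{z'}}{\phi_z}f_z^2\Big)\Big(\sum_{z,z'}\alpha_zS_{zz'}\frac{\phi_z}{\phi_{z'}}(f'_{z'})^2\Big)=\|f\|_2^2\,\|f'\|_2^2.$$
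Thus $\|M_\alpha\|_2\le1$.

*Variation of the messages.* Put $Y_\ell=PS_c^\ell RX$, so that $Y_0=\Pi X$ and $Y_{\ell+1}=\Pi SY_\ell$. Let $E_\ell=S^\ell X-Y_\ell$ and $\Xi_\ell=\Pi^\perp SY_\ell$. We use the orthogonal recursion
$$E_{\ell+1}=\Pi^\perp S^{\ell+1}X+\Pi SE_\ell$$
of Anonymous (2026), but keep track of the part of $SE_\ell$ that the projection removes:
$$\|E_{\ell+1}\|_F^2+\|\Pi^\perp SE_\ell\|_F^2=\|\Pi^\perp S^{\ell+1}X\|_F^2+\|SE_\ell\|_F^2\le\|\Pi^\perp S^{\ell+1}X\|_F^2+\|E_\ell\|_F^2.$$
Summing from $E_0=\Pi^\perp X$ gives, for $j\le K$,
$$\|E_j\|_F^2+\sum_{\ell<j}\|\Pi^\perp SE_\ell\|_F^2\le\mathcal E(\pi). \tag{8}$$
Since $\Xi_\ell=\Pi^\perp S^{\ell+1}X-\Pi^\perp SE_\ell$, it follows that $\sum_{\ell<K}\|\Xi_\ell\|_F^2\le4\mathcal E(\pi)$.

*Choice of representatives.* The first family in Equation (7) says that $\Pi\operatorname{diag}(\alpha-\mathbf 1)\Pi=0$. With $\mathbf e_z$ the standard basis vectors, the one-step defect is therefore
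$$D_\ell:=M_\alpha Y_\ell-Y_{\ell+1}=\Pi\operatorname{diag}(\alpha-\mathbf 1)SY_\ell=\sum_z(\alpha_z-1)\,\Pi\mathbf e_z\mathbf e_z^\top\Xi_\ell.$$
Set $g_z=(\Pi\mathbf e_z\mathbf e_z^\top\Xi_\ell)_{0\le\ell<K}$. By Cauchy–Schwarz,
$$\Big(\sum_z\|g_z\|\Big)^2\le\Big(\sum_z\|\Pi\mathbf e_z\|_2^2\Big)\sum_{\ell<K}\|\Xi_\ell\|_F^2\le4k\,\mathcal E(\pi).$$
Apply Lemma 4 with $h=2k$ and $\sigma=bk$. We obtain $\alpha\ge0$ that satisfies Equation (7) and
$$\operatorname{nnz}(\alpha)\le(b+7)k,\qquad \sum_{\ell<K}\|D_\ell\|_F^2\le8\mathcal E(\pi)/b.$$
Each node with $\alpha_z>0$ contributes at most $\Delta+1$ entries to $T_\alpha$, all within the support of $S_c$.

*Transfer error.* For $j\le K$, telescoping gives
$$PT_\alpha^jRX-Y_j=M_\alpha^jY_0-Y_j=\sum_{\ell<j}M_\alpha^{j-1-\ell}D_\ell.$$
By stability and Cauchy–Schwarz, this has norm at most $\sqrt{8K\mathcal E(\pi)/b}$. Adding the bound $\|E_j\|_F\le\sqrt{\mathcal E(\pi)}$ from Equation (8) completes the proof. ∎

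**Proof of Proposition 1.** Let $\Phi=PH^{-1/2}$, which has orthonormal columns. The matrix $\bar S=\Phi^\top S\Phi$ is symmetric and nonnegative, with $\|\bar S\|_2\le1$. Put $\omega_\ell=\bar S^\ell\Phi^\top X$, so that $\|\omega_\ell\|_F\le1$ and $\Phi\omega_\ell=PS_c^\ell RX$.

For $a\le a'$, let $\bar S^{aa'}$ agree with $\bar S$ at $(a,a')$ and $(a',a)$ and vanish elsewhere. For $\alpha\ge0$, set $\bar S_\alpha=\sum_{a\le a'}\alpha_{aa'}\bar S^{aa'}$ and $T=H^{-1/2}\bar S_\alpha H^{1/2}$. Then $HT$ is symmetric and $PT^\ell R=\Phi\bar S_\alpha^\ell\Phi^\top$. By Equation (1),
$$\operatorname{err}_K(\pi,T)\le\sqrt{\mathcal E(\pi)}+\max_{j\le K}\|\bar S_\alpha^j\omega_0-\omega_j\|_F. \tag{9}$$
Define $g_{aa'}=(\bar S^{aa'}\omega_\ell)_{0\le\ell<K}\in\mathbb R^{kKd}$.

*Part (i).* Carathéodory's theorem for cones writes $\sum g_{aa'}$ as a nonnegative combination of at most $kKd$ of its terms. For the corresponding $\alpha$, we have $\bar S_\alpha\omega_\ell=\omega_{\ell+1}$ for all $\ell<K$. The last term of Equation (9) vanishes, and $\operatorname{nnz}(T)\le2kKd$.

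*Part (ii).* The Perron vectors of the connected components of $\bar S$ combine into a positive vector $\psi$ with $\bar S\psi\le\psi$. Fix $\alpha_{aa}=1$ and impose the $k$ equations $\bar S_\alpha\psi=\bar S\psi$. The symmetric nonnegative matrix $\bar S_\alpha$ then has spectral radius at most 1, so $\|\bar S_\alpha\|_2\le1$.

Let $\nu_a$ be the norm of row $a$ of $[\omega_0,\dots,\omega_{K-1}]$, so that $\|\nu\|_2^2\le K$. Then
$$\sum_{a<a'}\|g_{aa'}\|\le\sum_{a<a'}\bar S_{aa'}(\nu_a+\nu_{a'})\le\mathbf 1^\top\bar S\nu\le\sqrt{kK}.$$
Lemma 4 with $h=k$ and $\sigma=2kK^2/\varepsilon^2$ gives $\sum_{\ell<K}\|(\bar S_\alpha-\bar S)\omega_\ell\|_F^2\le\varepsilon^2/K$. Telescoping as in the proof of Theorem 3 bounds the last term of Equation (9) by $\varepsilon$. Finally, $\operatorname{nnz}(T)\le k+2(\sigma+3k+1)\le(4K^2/\varepsilon^2+9)k$. ∎

**Proof of Corollary 1.** For (i), suppose that the error is at most $\varepsilon=1/(2200\sqrt b)$. Theorem 1(ii) with $\chi=1$ gives
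$$\operatorname{nnz}(T)\ge\min\{m^2/2,\ 12.1\,bm\}>12bm=bk_0,$$
a contradiction. For (ii), apply Theorem 3 to $\pi^\sharp$ with $b=8K$. By minimality and Equation (1),
$$\operatorname{err}_K(\pi^\sharp,T^\sharp)\le2\sqrt{\mathcal E(\pi^\sharp)}\le2\sqrt{\mathcal E(\pi)}\le2\sqrt{K+1}\,\operatorname{err}_K(\pi,T).\qquad∎$$
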